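# Hiding a Linear Gaussian Plant from Learning-based Attacks: The Exact Asymptotic Limit in Dimension Four and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a controller can obstruct the learning phase of a learning-based attack. The plant is $x_{k+1}=Ax_k+u_k+w_k$, with standard Gaussian disturbances and fixed dimension $n$. The controller knows $A$. The attacker knows a bound on its norm and reads the states and inputs for $L$ steps. Let $h$, assumed bounded, be the exponential rate at which the volume of the state Gramian grows. We prove that, as $L\to\infty$, an attacker who does not know the control policy can estimate $A$ to within $\sinh h+o(1)$ in operator norm, uniformly over all causal randomized policies. For every $n\ge4$ and $h>0$, no smaller radius can be guaranteed once the norm bound is large enough. For $n\ge6$ and a suitable prior, a fixed delayed feedback holds the probability of beating this radius to $2^{2-\lfloor n/2\rfloor}$ for every $L$. These results give lower and upper bounds on the deception probability for vector plants. Finally, for $n\ge4$ and a wide uniform prior, the least quadratic cost of denying the attacker accuracy $\varepsilon$ is exponential in $L$, with exponent between $2\operatorname{arsinh}(\varepsilon)/(n-1)$ and $2\operatorname{arsinh}(\varepsilon)/(n-3)$.

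## I. Introduction

Cyber-physical systems close their feedback loops over networks. Whoever takes over the network can send the plant destructive inputs while showing the controller plausible readings. Such attacks were first analyzed at two extremes, in which the attacker either replays a recording [2] or knows the plant exactly [3]. Khojasteh, Khina, Franceschetti, and Javidi [1] introduced the intermediate *learning-based attack*, in which the attacker eavesdrops, estimates the plant, and then impersonates it.

For scalar plants, [1, Thm. 1] uses a bound of Rantzer [4] to show that least squares (LS) learns the plant under every control policy. Three questions are left open in [1]:

- Is there a policy-independent guarantee for vector plants (Remark 10)?
- Can their deception probability be bounded above for every learning algorithm (Sec. V-A)?
- What is the best *privacy-enhancing signal*, that is, the cheapest way to hamper learning (Remark 7)?

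Our **contributions** are an exact asymptotic law and its consequences for these questions. Define the *growth rate* of a trajectory by

$$h_L=\frac1{2L}\log\det(I+G_L),\qquad G_L=\sum_{k=1}^L x_kx_k^\top. \tag{1}$$

First, in any fixed dimension, and for bounded $\|A\|$ and $h_L$, one estimator has error at most $\sinh h_L+o(1)$ under all policies. Second, for $n\ge6$ we give a prior and a linear time-invariant policy that attain this radius against every estimator. This bounds the deception probability uniformly in the length of the learning phase. Third, for $n\ge4$ and a wide uniform prior, we construct a privacy-enhancing signal that attains the same radius. Its quadratic cost has the optimal exponent up to a factor $1+O(1/n)$.

Rangi et al. [5] study the trade-off between learning time, detection, and control energy. For vector plants, their learning guarantee assumes marginally stable linear feedback. Other defenses penalize Fisher information [6] or use low-rank inputs [7].

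In system identification, the self-normalized analysis of LS [8], [9] gives an error of order $\sqrt{\log\det(I+G_L)/\lambda_{\min}(G_L)}$. This is of order $\sqrt{h_L}$ when $\lambda_{\min}(G_L)$ is of order $L$, whereas our radius is linear in small $h_L$. LS is inconsistent under repeated explosive roots, as Nielsen showed (see [10], [11]), although instrumental variables repair it there [10]. The lower bounds of [12], [13] concern adaptive regression, where the adversary chooses the covariates outright. Here every covariate is perturbed by the preceding regression noise, and our estimator depends on this.

Several ingredients have precedents. The estimator has the form of an average-derivative estimator [14], and its centering term resembles the bias formula of Mikusheva and Sølvsten [15]. That close Gaussian mixtures have close scores is familiar from empirical Bayes theory [16]. The constructions combine the splitting of an explosive process used in [10] with the classical ambiguity between reciprocal roots of a Gaussian autoregression [17].

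Sec. II sets up the problem, Sec. III states the results, and Sec. IV discusses their limits. The longer proofs are in the appendices.

### A. Notation

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|v|_V^2=v^\top Vv$. A term $o_P(1)$ tends to zero in probability as $L\to\infty$. The dimension $n$ is fixed in all limits.

## II. Problem Setup

We use the vector plant of [1],

$$x_{k+1}=Ax_k+u_k+w_k,\qquad x_1=0, \tag{2}$$

with $w_k$ i.i.d. $\mathcal N(0,I_n)$. A known nonsingular covariance reduces to this case by a change of coordinates, in which all norms are then measured.

A *policy* makes $u_k$ a measurable function of $A$, a private random key, and $x_1,\dots,x_k$. The matrix $A$ may be fixed or random. Together with the key, it is independent of the disturbances. Let $\mathcal F_k$ be generated by $A$, the key, and $w_1,\dots,w_{k-1}$.

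### A. Learning-based Attacks

In the learning phase the attacker reads the *record* $(x_1,\dots,x_{L+1},u_1,\dots,u_L)$. It therefore knows

$$y_k=x_{k+1}-u_k=Ax_k+w_k,\qquad k\le L.$$

An *estimator* $\hat A$ is any possibly randomized function of the record.

In the hijacking phase the attacker feeds the controller the readings $v_{k+1}=\hat Av_k+u_k+\tilde w_k$. Here $v_{L+1}=x_{L+1}$, and the $\tilde w_k$ are fresh standard Gaussian vectors.

### B. Detection

The controller uses the covariance test of [1]. It forms the residuals of its first $T$ readings under (2), and accepts if their empirical second-moment matrix is within $\gamma$ of $I$ in operator norm.

### C. Performance Measures

The deception probability $P_{\rm Dec}^T$ is the probability that the test accepts under attack. The control cost of the learning phase is

$$J_L=\frac1L\,\mathbb E\sum_{k=1}^L\big(|x_k|^2+|u_k|^2\big).$$

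The next lemma, proved in App. A, reduces deception to estimation. Its second part is essentially in [1, Thm. 3].

**Lemma 1.** *For every policy and estimator,*

$$\limsup_{T\to\infty}P_{\rm Dec}^T\le\mathbb P\big(\|\hat A-A\|\le\sqrt\gamma\big).$$

*If, for a constant $\Pi$, we have $\limsup_T\frac1T\sum_{k=L+1}^T|v_k|^2\le\Pi$ a.s. on the event $\|\hat A-A\|<\sqrt{\gamma/\Pi}$, then $\liminf_TP_{\rm Dec}^T$ is at least the probability of that event.*

## III. Statement of the Results

### A. Lower Bound on the Deception Probability

**Theorem 1.** *Fix $n\ge1$, $B,H>0$, and $\delta\in(0,1)$. There are estimators, depending only on these numbers and $L$, such that*

$$\lim_{L\to\infty}\ \sup_{\|A\|\le B}\ \sup_{\rm policies}\ \mathbb P\Big(h_L\le H\ \text{ and }\ \|\hat A-A\|>\sinh(h_L+\delta)\Big)=0.$$

We first construct an estimator for an attacker who knows the policy and the joint law of $A$ and the key. A minimax argument will remove this knowledge.

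Put $\zeta=\delta/3$ and $\eta=1/\log L$, with $L$ large. Define a Gramian with forgetting by

$$V_1=I/\eta,\qquad W_k=V_k+x_kx_k^\top,\qquad V_{k+1}=(1-\eta)W_k+I.$$

By induction,

$$V_k\succeq I/\eta,\qquad(1-\eta)W_k\preceq V_{k+1}\preceq W_k. \tag{3}$$

Let

$$\ell_k=x_k^\top V_k^{-1}x_k,\qquad g_k=\zeta+\tfrac12\log(1+\ell_k),\qquad\lambda_k=e^{2g_k},$$

$$t_k=\tanh g_k,\qquad a_k=\frac1{1+\lambda_k}=\frac{1-t_k}2.$$

Since $1+\ell_k=\det W_k/\det V_k$ and $V_{L+1}\preceq I/\eta+G_L$, (3) gives

$$\sum_{k\le L}g_k\le L(h_L+\zeta)+o(L). \tag{4}$$

For $k<L$, define $\nu_k>0$ by

$$\nu_k^2=\tfrac14(1-\lambda_k^{-1})(\lambda_{k+1}-1)=e^{g_{k+1}-g_k}\sinh g_k\sinh g_{k+1}.$$

Let $\chi_k$ be the indicator of $g_k\le H_1$, where $H_1=(2H+6)/(1-\tanh(H+2))$. The weights and the centering term are

$$\omega_k'=\frac{\chi_kt_k}{\nu_k},\qquad\omega_k''=\frac{\chi_kt_{k+1}}{\nu_k},\qquad\omega_k=\omega_k'+\omega_k'',$$

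$$\kappa_k=\omega_k'(1-a_k)\tau_k'+\omega_k''a_{k+1}\tau_k'',$$

where $\tau_k'=x_{k+1}^\top W_k^{-1}x_k$ and $\tau_k''=x_{k+1}^\top V_{k+1}^{-1}x_k$.

Let $\bar{\mathcal H}_k$ be generated by $x_1,\dots,x_k,u_1,\dots,u_{k-1}$. Put $\bar A_k=\mathbb E[A\mid\bar{\mathcal H}_k]$ and $\bar w_k=y_k-\bar A_{k+1}x_k$. The estimator is

$$\hat A=\frac{\sum_{k<L}Y_k}{\sum_{k<L}\omega_k},\qquad Y_k=\omega_k\big[\bar A_k+(y_{k+1}-\bar A_kx_{k+1})\bar w_k^\top\big]-\kappa_kI, \tag{5}$$

with $\hat A=0$ if the denominator vanishes. Its analysis rests on two inequalities. The first is proved in App. B.

**Lemma 2.** *With probability tending to one, uniformly over policies and laws with $\|A\|\le B$,*

$$\Big\|\sum_{k<L}(Y_k-\omega_kA)\Big\|\le\sum_{k<L}(t_k+t_{k+1})+\zeta L.$$

**Lemma 3.** *For every $h\in(0,H+2]$, with $\mu=\tanh h$,*

$$t_k+t_{k+1}-\omega_k\sinh h\le(1-\mu)g_k+(1+\mu)g_{k+1}-2h.$$

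*Proof.* If $\chi_k=0$, the left side is at most $2$, and the right side is at least $(1-\mu)H_1-2h\ge2$.

Otherwise put $z_i=\sinh h\sinh g_i/\nu_k$ for $i\in\{k,k+1\}$. By convexity of $\sinh$ on $[0,\infty)$, the left side satisfies

$$\sum_i\frac{\sinh g_i-z_i}{\cosh g_i}\le\sum_i(g_i-\operatorname{arsinh}z_i).$$

The function $v\mapsto\operatorname{arsinh}(e^v)$ is convex and has slope $\mu$ where $e^v=\sinh h$. Hence

$$\sum_i\operatorname{arsinh}z_i\ge2h+\mu\log\frac{z_kz_{k+1}}{\sinh^2h}=2h+\mu(g_k-g_{k+1}).\qquad\blacksquare$$

*Proof of Theorem 1.* On $\{h_L\le H\}$, sum Lemma 3 with $h=h_L+2\zeta$ and apply (4):

$$\sum_{k<L}(t_k+t_{k+1})\le\sinh(h_L+2\zeta)\sum_{k<L}\omega_k-2\zeta L+o(L).$$

If the event of Lemma 2 also holds and $L$ is large, then $\sum\omega_k>0$ and (5) has error at most $\sinh(h_L+2\zeta)$. Round (5) to a finite $\zeta$-net of the ball of radius $B+\sinh(H+2)$. The error is then at most $\sinh(h_L+\delta)$. Thus every known law and policy admit a net-valued estimator with failure probability at most $\epsilon_L$, for a single sequence $\epsilon_L\to0$.

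Now fix $L$, and consider policies whose inputs lie in $L^{-1}\mathbb Z^n$. Their records all have densities with respect to the product of Lebesgue and counting measure. Randomized net-valued estimators form a convex weak-\* compact set of bounded functions, and each failure probability is affine and continuous on this set.

A finite mixture of pairs $(A,\text{policy})$ is covered by the first paragraph, with the mixture index included in the key. The minimax theorem [18] exchanges minimum and supremum for a separately continuous bi-affine function on two convex sets when the minimizing set is compact. So one estimator has failure probability at most $\epsilon_L$ for all such pairs.

Against a general policy, the attacker first rounds the recorded inputs to $L^{-1}\mathbb Z^n$. The laws of the key and states under the policy and under its rounded version have Kullback–Leibler divergence at most $n/(8L)$. By Pinsker's inequality, the failure probability is at most $\epsilon_L+O(L^{-1/2})$. ∎

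Combining Theorem 1 with Lemma 1 gives the following.

**Corollary 1.** *Suppose that $\|A\|\le B$, that $h_L\le h+o_P(1)$, and that the power condition of Lemma 1 holds with $\sinh h<\sqrt{\gamma/\Pi}$. Then an attacker who does not know the policy achieves $\lim_{L}\liminf_{T}P_{\rm Dec}^T=1$.*

### B. Upper Bound on the Deception Probability

Both of our constructions use one planar recursion. For $h>0$ let

$$A^\circ=\begin{pmatrix}0&\sinh h\\ \tanh h&0\end{pmatrix},\qquad\Lambda=\begin{pmatrix}1/\cosh h&0\\0&\cosh h\end{pmatrix},\qquad\rho=e^{h/2}.$$

For $\sigma=\pm1$, direct computation gives

$$\Lambda A^\circ=A^{\circ\top},\qquad\det(z^2I-\sigma zA^\circ-\Lambda)=z^4-2z^2\cosh h+1. \tag{6}$$

The roots are $\pm\rho$ and $\pm\rho^{-1}$.

Let $F_t$ be the impulse response: $F_t=0$ for $t\le0$, $F_1=I$, and $F_{t+1}=\sigma A^\circ F_t+\Lambda F_{t-1}$ for $t\ge1$. The four roots are distinct, so

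$$F_t=\rho^tU_t+\tilde F_t,\qquad\|\tilde F_t\|=O(\rho^{-|t|}),\qquad t\in\mathbb Z. \tag{7}$$

Here $U_t$ depends only on $\sigma$ and the parity of $t$, and $\rho^tU_t$ solves the homogeneous recursion on $\mathbb Z$.

**Lemma 4.** *Suppose that $x_k=x_k'+x_k''$ for $k\le L$, with $\mathbb E|x_k'|^2\le L^{O(1)}$ and $\mathbb E|x_k''|^2\le L^{O(1)}e^{hL/N}$. If the $x_k''$ span at most $2N$ dimensions, then $h_L\le h+o_P(1)$.*

*Proof.* The corresponding Gramians satisfy $G_L\preceq2G'+2G''$. Therefore

$$\det(I+G_L)\le(1+2\operatorname{tr}G')^n(1+2\operatorname{tr}G'')^{2N}.$$

Apply Markov's inequality to the two traces. ∎

**Theorem 2.** *Let $n\ge6$, $m=\lfloor n/2\rfloor$, and $h>0$. Let $O$ be a Haar-distributed orthogonal $m\times m$ matrix, and take*

$$A=\begin{pmatrix}0&(\sinh h)\,O\\(\tanh h)\,O^\top&0\end{pmatrix},\qquad u_k=(\Lambda\otimes I_m)\,x_{k-1},$$

*with $x_0=0$, padding both matrices with a zero row and column if $n$ is odd. Then $h_L\le h+o_P(1)$, and for every $L$ and every estimator,*

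$$\mathbb P\big(\|\hat A-A\|<\sinh h\big)\le2^{2-m}.$$

*In particular, if $\sinh h>\sqrt\gamma$, then $\limsup_TP_{\rm Dec}^T\le2^{2-m}$ for every $L$.*

*Proof.* A padded coordinate is independent white noise, so assume $n=2m$. Write $x_k=(p_k,q_k)$ and $\Lambda_m=\Lambda\otimes I_m$.

The inputs are functions of the states. Up to a constant, the log-likelihood is therefore $-\frac12\sum_{k\le L}|x_{k+1}-\Lambda_mx_{k-1}-Ax_k|^2$. The matrix $A^\top A$ does not depend on $O$, and $\Lambda_mA=A^\top$. Hence the part that depends on $O$ telescopes:

$$\sum_{k\le L}\big(x_{k+1}^\top Ax_k-x_k^\top Ax_{k-1}\big)=(\sinh h)\,p_{L+1}^\top Oq_L+(\tanh h)\,p_L^\top Oq_{L+1}.$$

Choose orthonormal $f_1,\dots,f_{m-2}$ orthogonal to $q_L$ and $q_{L+1}$. The posterior of $O$ is invariant under right multiplication by the $2^{m-2}$ reflections that change the signs of some of the $f_i$.

Let $X$ be the upper right block of $\hat A$. An error below $\sinh h$ forces $\langle Xf_i,Of_i\rangle>0$ for all $i$. The reflections carry this event to $2^{m-2}$ disjoint events of equal posterior probability, which proves the bound. The statement on deception follows from Lemma 1.

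For the growth rate, replace $p_k$ by $O^\top p_k$. The loop becomes $m$ copies of the planar recursion with $\sigma=1$. By (7), each copy equals

$$\sum_{j\ge1}\tilde F_{k-j}w_j+\rho^k\sum_{j\ge1}\rho^{-j}U_{k-j}w_j,$$

where $w_j$ denotes that copy's disturbance. The last sum depends on $k$ only through its parity. So the explosive parts of the full states span at most two dimensions, and Lemma 4 applies with $N=1$. ∎

**Remark 1.** Here $\|A\|=\sinh h$. Except with probability $2^{2-m}$, the attacker does no better than guessing zero, however long it listens. The policy is deterministic and does not use $A$. A guarantee independent of the state, as sought in [1, Remark 10], is thus impossible for these plants with any estimator.

### C. Privacy-enhancing Signal

We now take the entries of $A$ to be independent and uniform on $[-R,R]$, the matrix version of the prior in [1, Thm. 2]. A controller that uses $A$ and a private key reaches the same radius from dimension four on.

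**Theorem 3.** *Let $n\ge4$, $N=\lfloor n/2\rfloor-1$, and $h>0$. Under the uniform prior there are policies, one for each $L$, with $h_L\le h+o_P(1)$ and $J_L\le L^{O(1)}e^{hL/N}$, such that*

$$\sup_{\hat A}\ \mathbb P\big(\|\hat A-A\|<\sinh h\big)\le\frac12+\frac{\sinh h}R+o(1).$$

The proof is in App. C.

**Remark 2.** Let $n\ge4$, $0<h<H$, and $B>2n\sinh h$. Taking $R=B/n$ shows that $\sinh$ in Theorem 1 cannot be replaced by any continuous nondecreasing function that is smaller at $h$.

Let $J_L^*(\varepsilon)$ be the infimum of $J_L$ over the policies under which every estimator has $\mathbb P(\|\hat A-A\|\le\varepsilon)\le3/4$.

**Corollary 2.** *For $n\ge4$, $\varepsilon>0$, and the uniform prior with $R>4\varepsilon$,*

$$\frac{2\operatorname{arsinh}\varepsilon}{n-1}\le\liminf_{L\to\infty}\frac{\log J_L^*(\varepsilon)}L\le\limsup_{L\to\infty}\frac{\log J_L^*(\varepsilon)}L\le\frac{\operatorname{arsinh}\varepsilon}{\lfloor n/2\rfloor-1}.$$

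*Proof.* For the upper bound, apply Theorem 3 with $\varepsilon<\sinh h<R/4$ and let $\sinh h\downarrow\varepsilon$.

For the lower bound, suppose that $J_L\le e^{cL}$ along a subsequence, with $0<c<2\operatorname{arsinh}(\varepsilon)/(n-1)$. Then $\operatorname{tr}G_L\le L^2e^{cL}$ with probability at least $1-1/L$. If $\lambda_{\min}(G_L)\ge L^2$, the attacker uses LS, whose squared error is at most $L^{-2}\sum_{k\le L}|w_k|^2=o_P(1)$. Otherwise $h_L\le(n-1)c/2+o(1)$, and it uses Theorem 1 with $B=nR$ and small $\delta$. Its success probability tends to one. ∎

## IV. Discussion and Future Work

### A. The Price of Hampering Learning

The policies of Theorems 2 and 3 make the state grow exponentially, so they are not practical defenses. Theorem 1 shows that this is unavoidable. In fixed dimension, no policy of subexponential cost can deny the attacker a fixed accuracy as $L\to\infty$. A controller can still improve detection by raising the power $\Pi$ of the fictitious readings, which is a separate mechanism [5].

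### B. Rates and Computation

Theorem 1 is asymptotic, whereas the scalar bound of [1] has an exponential rate. The estimator (5) requires posterior means, and its policy-independent version comes from a nonconstructive argument. We do not know whether an efficient algorithm attains $\sinh h$.

### C. Further Directions

We claim tightness only for $n\ge4$. For $n=1$ the optimal radius is zero [1], [4]. We have not closed the gap in Corollary 2. Our proofs also require Gaussian disturbances of known covariance.

## Appendix A: Proof of Lemma 1

We use [8, Lem. 2(iii)]. If the $\epsilon_k$ are martingale differences with bounded conditional variances and $p_k$ is predictable, then $\sum p_k\epsilon_k=o(\sum p_k^2)+O(1)$ a.s. Consequently,

$$\sum(\epsilon_k+p_k)^2=\sum\epsilon_k^2+(1+o(1))\sum p_k^2+O(1). \tag{8}$$

Condition on $A$, $\hat A$, and the learning phase, and put $D=\hat A-A$. The residuals under attack are $\tilde w_k+Dv_k$.

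Choose a unit vector $\alpha$ with $|D^\top\alpha|=\|D\|$. Since $\alpha^\top Dv_{k+1}$ is $\alpha^\top D\tilde w_k$ plus a predictable term, (8) gives $\liminf\frac1T\sum(\alpha^\top Dv_k)^2\ge\|D\|^2$. A second application gives

$$\liminf_T\frac1T\sum\big(\alpha^\top(\tilde w_k+Dv_k)\big)^2\ge1+\|D\|^2.$$

So the test eventually rejects if $\|D\|^2>\gamma$.

Under the power condition, $\sum\tilde w_kv_k^\top=o(T)$. The upper limit of the test statistic is then at most $\|D\|^2\Pi<\gamma$, and the test eventually accepts. Fatou's lemma gives both claims. ∎

## Appendix B: Proof of Lemma 2

Constants $C$ and all $O(\cdot)$ and $o(\cdot)$ terms depend only on $n,B,H,\zeta$.

We compare the attacker with an *informed observer* who is told $A$ to within $\eta$. The bias of $Y_k$ turns out to be a correlation involving this observer's updates. We bound that correlation by the energy of the updates.

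Partition $\{\|A\|\le B\}$ into $O(\eta^{-n^2})$ Borel cells of diameter at most $\eta$. Let $\mathcal H_k\subseteq\mathcal F_k$ be generated by $\bar{\mathcal H}_k$ and the cell containing $A$. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal H_k]$, and define

$$A_k=\mathbb E_kA,\qquad E_k=A-A_k,\qquad\Delta_k=A_{k+1}-A_k,$$

$$r_k=y_k-A_kx_k,\qquad\hat w_k=y_k-A_{k+1}x_k=\mathbb E_{k+1}w_k.$$

Then $\|E_k\|\le\eta$, and

$$r_k=w_k+E_kx_k=\hat w_k+\Delta_kx_k,\qquad\mathbb E_k[r_k\hat w_k^\top]=\mathbb E_k[r_kw_k^\top]=I. \tag{9}$$

For a unit vector $\alpha$, write $r_k^\alpha=\alpha^\top r_k$, $\hat w_k^\alpha=\alpha^\top\hat w_k$, and $d_k^\alpha=\Delta_k^\top\alpha$.

### A. An Energy Balance

Put

$$\Phi_k^\alpha=|E_k^\top\alpha|_{V_k}^2,\qquad\mathcal E_k^\alpha=(\hat w_k^\alpha)^2+|d_k^\alpha|_{V_k}^2.$$

We have $E_k=E_{k+1}+\Delta_k$, $\mathbb E_{k+1}E_{k+1}=0$, and $E_{k+1}x_k=\hat w_k-w_k$. By orthogonality,

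$$\mathbb E_k|E_{k+1}^\top\alpha|_{W_k}^2=\mathbb E_k[\Phi_k^\alpha+1-\mathcal E_k^\alpha].$$

If $b$ bounds every $\|E_k\|$, then $\Phi_1^\alpha\le b^2/\eta$ and $\Phi_{k+1}^\alpha\le(1-\eta)|E_{k+1}^\top\alpha|_{W_k}^2+b^2$. It follows that

$$\mathbb E\Phi_k^\alpha\le\frac{1+b^2}\eta,\qquad\mathbb E_k\mathcal E_k^\alpha\le\mathbb E_k[\Phi_k^\alpha-\Phi_{k+1}^\alpha]+1+b^2. \tag{10}$$

Thus $\mathbb E\mathcal E_k^\alpha=O(\log L)$ and $\sum_{k\le L}\mathbb E\mathcal E_k^\alpha=O(L)$.

By Cauchy–Schwarz and $V_{k+1}\preceq W_k\preceq\lambda_kV_k$,

$$(r_k^\alpha)^2\le\lambda_k\mathcal E_k^\alpha,\qquad(\alpha^\top\Delta_kx_{k+1})^2\le\lambda_{k+1}\lambda_k\mathcal E_k^\alpha.$$

Also $E_kx_{k+1}=r_{k+1}-w_{k+1}+\Delta_kx_{k+1}$. Summing over a basis of vectors $\alpha$, we find that

$$Z_k=\chi_k\big(|r_k|+\lambda_{k+1}^{-1/2}|E_kx_{k+1}|\big)$$

satisfies

$$\mathbb EZ_k^2=O(\log L),\qquad\sum_{k<L}\mathbb EZ_k^2=O(L). \tag{11}$$

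This subsection applies verbatim to the attacker's filtration, with $b=2B$. We denote the corresponding variables by $\bar E_k=A-\bar A_k$ and $\bar Z_k$.

### B. The Two Observers Estimate the Disturbance Alike

We show that

$$\sum_{k\le L}\mathbb E|\hat w_k-\bar w_k|^2=o(L). \tag{12}$$

Fix a cell with indicator $\iota$. Let $\pi_k^0=\mathbb E[\iota\mid\bar{\mathcal H}_k,u_k]$ and $\pi_k=\mathbb E[\iota\mid\bar{\mathcal H}_{k+1}]$. The sequence $\pi_1^0,\pi_1,\pi_2^0,\dots$ is a martingale in $[0,1]$, so $\sum_k\mathbb E(\pi_k-\pi_k^0)^2\le1$.

Given $\bar{\mathcal H}_k$ and $u_k$, the vector $y_k$ is $Ax_k$ plus independent standard Gaussian noise. Differentiating Bayes' formula with respect to $y_k$ gives the gradient and Laplacian

$$\nabla\pi_k=-\operatorname{Cov}(\iota,w_k\mid\bar{\mathcal H}_{k+1}),\qquad\nabla^2\pi_k=\operatorname{Cov}\big(\iota,|w_k-\bar w_k|^2\mid\bar{\mathcal H}_{k+1}\big).$$

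Both have fourth moments at most $C$. Gaussian integration by parts for the field $(\pi_k-\pi_k^0)\nabla\pi_k$ yields

$$\mathbb E|\nabla\pi_k|^2=\mathbb E\big[(\pi_k-\pi_k^0)(w_k^\top\nabla\pi_k-\nabla^2\pi_k)\big]\le C\big(\mathbb E(\pi_k-\pi_k^0)^2\big)^{1/2}.$$

By Hölder's inequality, $\sum_k\mathbb E|\nabla\pi_k|\le CL^{3/4}$.

The gradient formula also gives $\mathbb E[\iota\,|\hat w_k-\bar w_k|]=\mathbb E|\nabla\pi_k|$. There are $O((\log L)^{n^2})$ cells, so $\sum_k\mathbb E|\hat w_k-\bar w_k|=o(L)$. The fourth moments of $\hat w_k-\bar w_k$ are bounded, and interpolation gives (12).

### C. The Bias of $Y_k$

Write $X_k\simeq X_k'$ if $\sum_{k<L}\mathbb E\|\mathbb E_k[X_k-X_k']\|=o(L)$.

Regard the weights as functions of $x_{k+1}$, and put $v=V_{k+1}^{-1/2}x_{k+1}$. Then $\lambda_{k+1}=e^{2\zeta}(1+|v|^2)$, and $\tau_k',\tau_k''$ are linear forms in $v$ of bounded norm. Since $\|V_{k+1}^{-1/2}\|\le\sqrt\eta$, for $\phi_k\in\{\omega_k',\omega_k''\}$ we have

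$$\phi_k\le\frac{C\chi_k}{\sqrt{\lambda_{k+1}}},\qquad|\nabla\phi_k|\le\frac{C\chi_k\sqrt\eta}{\lambda_{k+1}},\qquad|\nabla(\omega_k'\tau_k')|\le C\chi_k\sqrt\eta,\qquad|\kappa_k|\le C.$$

For an $\mathcal F_k$-measurable matrix $M$, integration by parts gives

$$\mathbb E[\phi_kMx_{k+1}w_k^\top\mid\mathcal F_k]=\mathbb E[\phi_kM+Mx_{k+1}\nabla\phi_k^\top\mid\mathcal F_k].$$

Apply this with $M=\bar E_k$ and $M=E_k$, and treat $\omega_k'\tau_k'r_kw_k^\top$ in the same way. The gradient terms are at most $C\sqrt\eta(Z_k+\bar Z_k)$. By (11) and $\|E_k\|\le\eta$,

$$\phi_k\bar E_kx_{k+1}w_k^\top\simeq\phi_k\bar E_k,\qquad\phi_kE_kx_{k+1}w_k^\top\simeq0,\qquad\omega_k'\tau_k'r_kw_k^\top\simeq\omega_k'\tau_k'I. \tag{13}$$

Since $\omega_k|y_{k+1}-\bar A_kx_{k+1}|\le C(\bar Z_k+|w_{k+1}|)$, (11) and (12) allow us to replace $\bar w_k$ by $\hat w_k$ in $Y_k$. Conditioning on $\mathcal H_{k+1}$ then replaces $y_{k+1}$ by $A_{k+1}x_{k+1}$, after which $\hat w_k$ may be replaced by $w_k$. Hence

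$$Y_k\simeq\omega_k\big[\bar A_k+(A_{k+1}-\bar A_k)x_{k+1}w_k^\top\big]-\kappa_kI.$$

Now $A_{k+1}-\bar A_k=\Delta_k-E_k+\bar E_k$. With $\Psi_k=\Delta_kx_{k+1}w_k^\top$, (13) gives

$$Y_k-\omega_kA\simeq\omega_k\Psi_k-\kappa_kI. \tag{14}$$

### D. Two Completions of the Square

Dropping indices and using $r=\hat w+d^\top x$, expansion verifies the identities

$$\mathcal E=\big|d-(1-a)rW^{-1}x\big|_W^2+2ar\hat w+\Big[\frac{(1-a)^2}{1+\ell}-a^2\Big]r^2,$$

$$\mathcal E=\big|d-a\hat wV^{-1}x\big|_V^2+2ar\hat w+\big[(1-a)^2-a^2(1+\ell)\big]\hat w^2.$$

Since $1+\ell\le\lambda$, the brackets are at least $t^2/(\lambda-1)$ and $t^2/(1-\lambda^{-1})$, respectively.

Fix unit vectors $\alpha$ and $\beta$. Apply the first identity to $\alpha$ and the second to $\beta$, and group the four squares crosswise:

$$P_k=\big|d_k^\alpha-(1-a_k)r_k^\alpha W_k^{-1}x_k\big|_{W_k}^2+\frac{t_k^2}{1-\lambda_k^{-1}}(\hat w_k^\beta)^2,$$

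$$Q_k=\big|d_k^\beta-a_k\hat w_k^\beta V_k^{-1}x_k\big|_{V_k}^2+\frac{t_k^2}{\lambda_k-1}(r_k^\alpha)^2.$$

Put $\Phi_k=\Phi_k^\alpha+\Phi_k^\beta$. By (9), by (10) with $b=\eta$, and because $2-4a_k=2t_k$,

$$\mathbb E_k[P_k+Q_k]\le\mathbb E_k[\Phi_k-\Phi_{k+1}]+2t_k+2\eta^2. \tag{15}$$

By (3), $|x_{k+1}|_{W_k^{-1}}^2\le\lambda_{k+1}-1$. If $\chi_k=1$ and $L$ is so large that $\eta\le2\zeta e^{-2H_1}$, then also

$$|x_k|_{V_{k+1}^{-1}}^2\le\frac{1-e^{2\zeta}/\lambda_k}{1-\eta}\le1-\lambda_k^{-1}.$$

Cauchy–Schwarz and the arithmetic–geometric mean inequality now give $P_k\ge|P_k'|$ and $Q_{k+1}\ge|Q_k'|$, where

$$P_k'=\omega_k'\big(\alpha^\top\Delta_kx_{k+1}-(1-a_k)\tau_k'r_k^\alpha\big)\hat w_k^\beta,$$

$$Q_k'=\omega_k''\,r_{k+1}^\alpha\big(\beta^\top\Delta_{k+1}x_k-a_{k+1}\tau_k''\hat w_{k+1}^\beta\big).$$

Both quantities measure $\Psi_k$. In $P_k'$ the factor multiplying $\hat w_k^\beta$ is $\mathcal H_{k+1}$-measurable, so $\hat w_k$ may be replaced by $w_k$. By (13),

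$$P_k'\simeq\omega_k'\,\alpha^\top\big(\Psi_k-(1-a_k)\tau_k'I\big)\beta.$$

For $Q_k'$, use $\Delta_{k+1}=\mathbb E_{k+2}E_{k+1}$, the independence of $w_{k+1}$ from $\mathcal F_{k+1}$, and $\mathbb E_{k+1}E_{k+1}=0$:

$$\begin{aligned}\mathbb E_{k+1}\big[r_{k+1}(\Delta_{k+1}x_k)^\top\big]&=\mathbb E_{k+1}\big[r_{k+1}(\hat w_k-w_k)^\top\big]\\&=-\mathbb E_{k+1}\big[E_{k+1}x_{k+1}w_k^\top\big]\\&=\mathbb E_{k+1}\big[\Psi_k-E_kx_{k+1}w_k^\top\big].\end{aligned}$$

By (9) and (13), $Q_k'\simeq\omega_k''\,\alpha^\top(\Psi_k-a_{k+1}\tau_k''I)\beta$. Adding the two relations and comparing with (14), we obtain

$$\alpha^\top(Y_k-\omega_kA)\beta\simeq P_k'+Q_k'\le P_k+Q_{k+1}. \tag{16}$$

### E. From Means to Probabilities

Let $X_k=\alpha^\top(Y_k-\omega_kA_1)\beta-t_k-t_{k+1}$, which is $\mathcal H_{k+2}$-measurable. Since $\|A_1-A\|\le\eta$, (16) gives

$$\mathbb E_kX_k\le\mathbb E_k[P_k+Q_{k+1}-t_k-t_{k+1}]+\epsilon_k,$$

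where $\epsilon_k\ge0$ and $\sum_k\mathbb E\epsilon_k=o(L)$.

Split $\{1,\dots,L-1\}$ into $O(\sqrt L)$ intervals of length at most $\sqrt L$. For an interval $\{s,\dots,s'\}$, let $S$ be the sum of its $X_k$. The $P_k$ and $Q_k$ are nonnegative, so summing (15) from $s$ to $s'+1$ gives

$$\mathbb E_sS\le\mathbb E_s\Big[\Phi_s+2+2\eta^2(s'-s+2)+\sum_{k=s}^{s'}\epsilon_k\Big].$$

The right sides are nonnegative. By (10), their expectations add up to $o(L)$.

By (11) and Hölder's inequality with exponents $2$ and $6$, each $X_k$ has $L^{3/2}$ norm $O(\log L)$. The variables $S-\mathbb E_sS$ from alternate intervals form two martingale difference sequences. Any such sequence $D_j$ satisfies $\mathbb E|\sum D_j|^{3/2}\le2\sum\mathbb E|D_j|^{3/2}$ [19]. Their total therefore has $L^{3/2}$ norm $O(L^{5/6}\log L)$, and

$$\mathbb E\Big(\sum_{k<L}X_k\Big)^+=o(L).$$

Replacing $A_1$ by $A$ changes the sum by $O(\eta L)$.

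Finally, let $M=\sum_{k<L}(Y_k-\omega_kA)$, and let $\alpha,\beta$ range over a finite $(\zeta/10)$-net of the unit sphere. Then $\|M\|\le(1-\zeta/5)^{-1}\max_{\alpha,\beta}\alpha^\top M\beta$. Markov's inequality, a union bound, and $\sum_{k<L}(t_k+t_{k+1})\le2L$ complete the proof. ∎

## Appendix C: Proof of Theorem 3

Write $x_k=(s_k,c_k)\in\mathbb R^2\times\mathbb R^{n-2}$ and $w_k=(w_k^s,w_k^c)$. The controller can recover past disturbances. It can therefore make $x_{k+1}-w_k$ equal to any function of the key and $w_1,\dots,w_{k-1}$.

We hide a sign in a stationary process that depends on future noise. The coordinates $c_k$ carry growing signals that cancel this dependence.

### A. A Process That Conceals a Sign

The key consists of the following independent variables:

- a fair sign $\sigma$;
- a $2\times(n-2)$ matrix $\Theta_0$ with i.i.d. $\mathcal N(0,L^2)$ entries;
- dithers $\Gamma_j\sim\mathcal N(0,L^{-2}I_2)$ for $j\ge2$;
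- vectors $e_j\sim\mathcal N(0,(1+L^{-2})I_2)$ for $j\le1$.

For $j\ge2$ put $e_j=w_j^s+\Gamma_j$, so that $(e_j)_{j\in\mathbb Z}$ is i.i.d. By (7), the process $\tilde s_k=\sum_{j\in\mathbb Z}\tilde F_{k-j}e_j$ satisfies

$$\tilde s_{k+1}=\sigma A^\circ\tilde s_k+\Lambda\tilde s_{k-1}+e_k. \tag{17}$$

Given $\sigma$, it is centered, stationary, and Gaussian. Its spectral density is $(1+L^{-2})(M_\sigma^*M_\sigma)^{-1}$, where $M_\sigma(z)=zI-\sigma A^\circ-z^{-1}\Lambda$. On $|z|=1$, the coefficient of $-\sigma$ in $M_\sigma^*M_\sigma$ is

$$A^{\circ\top}(zI-z^{-1}\Lambda)+(z^{-1}I-z\Lambda)A^\circ,$$

which vanishes by (6). Hence $\tilde s$ is independent of $\sigma$.

### B. The Policy

Split $\{2,\dots,L+1\}$ into $N$ intervals of length at most $\lceil L/N\rceil$. Let $k'$ be the first element of the interval containing $k$. Since $2N\le n-2$, we may assign a different coordinate vector of $\mathbb R^{n-2}$ to each pair (interval, parity). Let $\bar c_k$ be $\rho^{k-k'}$ times the vector assigned to $k$.

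Define $\Theta_1$, with zeros in unused columns, by

$$\Theta_1\bar c_k=\sum_{j\ge k'-1}\rho^{k-j}U_{k-j}e_j.$$

This is consistent, because the right side divided by $\rho^{k-k'}$ depends on $k$ only through its interval and parity. Moreover, $\mathbb E\|\Theta_1\|^2=O(1)$. By (7),

$$\tilde s_k+\Theta_1\bar c_k=\sum_{j<k'-1}\tilde F_{k-j}e_j+\sum_{j=k'-1}^{k-1}F_{k-j}e_j. \tag{18}$$

The right side is $e_{k-1}$ plus a function of $\sigma$ and $(e_j)_{j<k-1}$.

Put $\Theta=\Theta_0+\Theta_1+w_1^s\bar c_2^\top$. The controller imposes

$$s_k=\tilde s_k+\Theta\bar c_k,\qquad c_k=L^3\bar c_k+w_{k-1}^c,\qquad2\le k\le L+1. \tag{19}$$

This policy is causal. For $k\ge3$, that follows from (18) and $e_{k-1}=w_{k-1}^s+\Gamma_{k-1}$. For $k=2$, we have $|\bar c_2|=1$, so $s_2-w_1^s$ depends only on the key.

Lemma 4 applies with $x_k''=(\Theta\bar c_k,L^3\bar c_k)$ and gives $h_L\le h+o_P(1)$. Since $u_k=x_{k+1}-Ax_k-w_k$, we also have $J_L\le L^{O(1)}e^{hL/N}$.

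### C. The Attacker's View

Define

$$D=\sigma\begin{pmatrix}A^\circ&-L^{-3}A^\circ\Theta\\0&0\end{pmatrix},\qquad K=A-D,\qquad\xi_k=\Gamma_k+\sigma L^{-3}A^\circ\Theta w_{k-1}^c.$$

We have $y_1=w_1$. For $2\le k\le L$, (17) and (19) give

$$y_k=Kx_k+\big(\tilde s_{k+1}-\Lambda\tilde s_{k-1}-\xi_k,\ w_k^c\big).$$

Thus the record is a fixed function of $(K,\xi,\Theta,\tilde s,w^c,w_1)$.

Put $\Xi=(\sigma,e,w^c,w_1)$ and $\Gamma_k'=\Gamma_k-e_k/(1+L^2)$. The four objects $\Xi,\Theta_0,\Gamma',A$ are independent, and the entries of $\Gamma'$ are independent Gaussians of variance $1/(1+L^2)$.

We pass from $(\Xi,\Theta,\xi,K)$ to $(\Xi,\Theta_0,\Gamma',A)$ in three steps. Each step removes a shift that is independent of the variable being shifted. For an isotropic Gaussian, the cost in total variation is at most the length of the shift divided by the standard deviation.

1. Replace $K$ by $A$. For the uniform prior, this costs at most $\mathbb E\sum_{i,j}|D_{ij}|/(2R)\le(\sinh h)/R+O(L^{-2})$.
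2. Replace $(\xi_k)_{k=2}^L$ by $(\Gamma_k')_{k=2}^L$. The shift has expected length $O(L^{-3/2})$, so this costs $O(L^{-1/2})$.
3. Replace $\Theta$ by $\Theta_0$. This costs $O(L^{-1})$.

After the replacements, $\sigma$ is independent of all the arguments that determine the record and $K$. Any guess of $\sigma$ based on them is then correct with probability at most $1/2$.

In the original model, $(A-K)_{12}=\sigma\sinh h$. An error below $\sinh h$ therefore implies that $(\hat A-K)_{12}$ has sign $\sigma$. This event has probability at most $\frac12+(\sinh h)/R+o(1)$, uniformly over estimators. ∎
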